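\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Over-the-Air Federated Learning Under Dependent Stable Interference: Signature Clipping and the Minimax Error for a Known Noise Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning under heavy-tailed interference is usually analyzed with independent noise entries, although one interferer can hit many entries at once. We study symmetric $\alpha$-stable interference of total strength $\rho$, produced by $m$ sources with arbitrary signatures in $\R^d$, whose law is known to the server. The number $m$ may far exceed $d$, and no incoherence is assumed. Call the interference white if the weighted signatures form a tight frame. For every white law with $1\le\alpha<2$, we prove that the minimax mean-square error of recovering a gradient from $K$ receptions is $\rho^2d^{1-2/\alpha}/K$ up to a power of $\ln(em)$, once $K$ exceeds a power of $\ln(em)$. This is the error for independent entries. In contrast, entrywise processing in any orthonormal basis can be stuck at $\rho^2/K$ with only $O(d^2)$ sources. For $\alpha\ne1$, $m\ge d^2$ and $K\to\infty$, we determine the worst case over white laws up to constants depending on $\alpha$:
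\[
\frac{\rho^2}{K}\min\Big\{1,\frac{\ln(em)}{d}\Big\}^{\min\{1,\,2/\alpha-1\}}.
\]
The upper bound rests on a new rule, signature clipping, which projects a dithered signal onto a set whose facets face the interferers. We derive non-convex training guarantees under fading. The lower bounds apply to gradient estimation and to strongly convex training.
\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{mcmahan} trains a shared model from gradients computed on the clients' own data. Over a wireless uplink, the gradients can be sent simultaneously and summed by the channel itself \cite{nazer}. Such over-the-air (OTA) aggregation saves bandwidth, but it exposes the sum to interference, which measurements show to be heavy-tailed \cite{clavier}.

The standard model is $\alpha$-stable noise, and the training guarantees in \cite{yang,wang} deteriorate as its tail index $\alpha$ falls. Li et al.\ \cite{li} observed that the shape of the clipping rule matters. Their median anchored clipping (MAC) truncates each entry around the median entry, and in their experiments it outperforms gradient norm clipping (GNC) \cite{pascanu}. Their model offers a reason. A vector of $d$ independent stable entries of scale $\tau$ has squared norm of order $\tau^2d^{2/\alpha}$, most of it in a few entries. Entrywise clipping leaves only $d\tau^2$.

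This gain of $d^{2/\alpha-1}$ relies on each impulse striking a single entry. Interference on different subcarriers, however, is dependent \cite{zheng,egan}. If there are only $d$ sources, a change of basis separates them. With many more sources than dimensions no basis does, and there may be no quiet direction at all. We ask whether the gain survives, and which clipping rule obtains it.

To our knowledge, earlier work does not answer this question. Optimization methods for symmetric or nearly symmetric noise use entrywise medians \cite{puchkin}, entrywise clipping \cite{he}, or entrywise and radial nonlinearities \cite{armacki}. The robust location estimators of Novikov, Steurer and Tiegel \cite{novikov} treat semi-product and elliptical laws. Compressed sensing can cancel impulses \cite{caire,mahmood}, but it uses subcarriers that carry no data and a well-conditioned sensing matrix. The order $(\ln m/d)^{1/\alpha-1/2}$ that we find for the root-mean-square error when $\alpha>1$ is familiar there, from the Gelfand widths of $\ell_p$-balls \cite{foucart}. In our problem the unknown gradient fills all $d$ dimensions, and the individual impulses need not be identifiable.

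We assume throughout that the server knows the law of the interference, but not its realization. Our contributions are the following.
\begin{itemize}
\item We introduce signature clipping. It applies to arbitrary signatures, and its noise level depends only logarithmically on their number. We prove its convergence for non-convex losses under fading (Theorem~\ref{th:train}).
\item We show that polylogarithmically many receptions of an arbitrary vector yield an exactly unbiased estimate with a comparable noise level (Theorem~\ref{th:block}). This estimator is not claimed to be computationally efficient.
\item We prove matching lower bounds for white interference (Theorem~\ref{th:risk}). At a given strength, independent entries are the easiest case up to constants. Dependence costs at most a power of $\ln(em)$ if $\alpha\ge1$, and it can cost a power of $d$ if $\alpha<1$.
\end{itemize}

\section{System Model}

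\subsection{Setting}
A server and $N$ clients minimize
\begin{equation}
f(w)=\frac1N\sum_{n=1}^Nf_n(w),\qquad w\in\R^d,
\end{equation}
where client $n$ holds the differentiable loss $f_n$. We fix $\alpha\in(0,2)$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. Unmarked norms are Euclidean or operator norms.

\subsection{Training Over the Air}
In slot $k$ the server broadcasts $w_k$. As in \cite{li}, it receives
\begin{equation}
g_k=x_k+\xi_k,\qquad x_k=\frac1N\sum_{n=1}^Nh_{n,k}\nabla f_n(w_k).
\end{equation}
The gains $h_{n,k}$ have unit mean and are independent across clients. Under \emph{fast fading} they are drawn afresh in each slot. Under \emph{block fading} they are drawn afresh for each block of slots. The vectors $\xi_k$ are independent copies of a vector $\xi$, and are independent of the gains.

\subsection{Dependent Interference}
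We take
\begin{equation}\label{eq:model}
\xi=\sum_{j=1}^m\zeta_js_j,\qquad \E e^{\mathrm it\zeta_j}=e^{-|\tau_jt|^\alpha},
\end{equation}
with independent amplitudes $\zeta_j$ and scales $\tau_j>0$. The \emph{signatures} $s_j$ are unit vectors that span $\R^d$. This is the general full-dimensional symmetric $\alpha$-stable vector with a finitely supported spectral measure \cite{st}. Define the strength $\rho$, the weights $p_j$ and the effective rank $r$ by
\begin{equation}
\rho^\alpha=\sum_j\tau_j^\alpha,\quad p_j=\frac{\tau_j^\alpha}{\rho^\alpha},\quad
\frac1r=\Big\|\sum_jp_js_js_j^\top\Big\|.
\end{equation}
Then $1\le r\le d\le m$. The law is \emph{white} if $r=d$, that is, if $\sum_jp_js_js_j^\top=I/d$. The model of \cite{li} is the white law whose signatures are the coordinate vectors, and it has $\rho^2d^{1-2/\alpha}=d\tau^2$.

Our bounds are expressed through $\ell=\ln(em)$ and
\begin{equation}\label{eq:V}
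V=\rho^2\min\{1,\ell/r\}^{a},\qquad a=\min\{1,2/\alpha-1\}.
\end{equation}
We put $V_+=V$ if $\alpha\ne1$, and $V_+=V\ln^2(er)$ if $\alpha=1$.

The benchmark for any receiver is the minimax error
\begin{equation}
\risk_K=\inf_{\hat\theta}\sup_{\theta\in\R^d}
\E\|\hat\theta(\theta+\xi_1,\dots,\theta+\xi_K)-\theta\|^2,
\end{equation}
where $\hat\theta$ may be randomized and may depend on the law of $\xi$.

\section{Signature Clipping}

\subsection{Proposed Method}
Entrywise clipping projects onto a cube, and GNC projects onto a ball. Both are gradients of Huber-type losses \cite{huber}. We project onto a set that has one pair of facets for each interferer.

\begin{definition}
\textit{For a matrix $B\succ0$, let $\beta_j=(s_j^\top Bs_j)^{1/2}$ and $\|u\|_B=\max_j|\ip{s_j}{u}|/\beta_j$. The clipping set of $B$ is}
\begin{equation}
\mathcal P_B=\big\{u:\ \|u\|_B\le4\sqrt\ell,\ \ \|u\|\le30\sqrt{\tr B}\big\}.
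\end{equation}
\end{definition}

The method has three steps.

\noindent\textit{1) Calibration:} Before training, the server chooses $B$ as in Lemma~\ref{le:gain} below.

\noindent\textit{2) Dithering:} In each slot it adds a fresh vector $\gamma_k\sim\mathcal N(0,B)$ to the received signal.

\noindent\textit{3) Clipping:} It applies the Euclidean projection $\Pi_{\mathcal P_B}$, which is a convex program, and uses the result as the gradient.

\begin{algorithm}[t]
\caption{OTA FL with signature clipping}\label{alg}
Choose $w_0$, a step size $\eta$, and $B$ from Lemma~\ref{le:gain}\;
\For{$k=0,\dots,K-1$}{
Broadcast $w_k$ and receive $g_k$\;
Draw $\gamma_k\sim\mathcal N(0,B)$\;
$\check g_k=\Pi_{\mathcal P_B}(g_k+\gamma_k)$\;
$w_{k+1}=w_k-\eta\check g_k$\;}
\end{algorithm}

The set $\mathcal P_B$ is thin along the signatures, so it cuts impulses short. It still contains most Gaussian vectors of covariance $B$, so a small signal passes through on average over directions. Calibration turns this average into a guarantee for every direction.

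\subsection{Convergence Analysis}
\begin{assumption}\label{as1}
\textit{$f(w_0)-\inf f\le\Delta$.}
\end{assumption}
\begin{assumption}
\textit{$\nabla f$ is $L$-Lipschitz.}
\end{assumption}
\begin{assumption}\label{as3}
\textit{For every fixed $w$, the faded sum $\frac1N\sum_nh_{n,k}\nabla f_n(w)$ has total variance at most $\sigma^2$.}
\end{assumption}

If $\|\nabla f_n\|\le G$ as in \cite{li}, we may take $\sigma^2=G^2\max_n\operatorname{Var}(h_{n,k})/N$. Without fading, $\sigma=0$.

\begin{lemma}\label{le:gain}
\textit{There is $C_0=C_0(\alpha)$ with the following property. For every law \eqref{eq:model} and every $W\ge C_0V_+$, there is a matrix $B\succ0$ of trace $W$ for which the mean response $F(\theta)=\E\,\Pi_{\mathcal P_B}(\theta+\xi+\gamma)$, where $\gamma\sim\mathcal N(0,B)$, satisfies}
\begin{gather}
F(0)=0,\quad \nabla F(0)\succeq\tfrac14I,\quad 0\preceq\nabla F(\theta)\preceq I,\\
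\|\nabla F(\theta)-\nabla F(\theta')\|\le\frac{\|\theta-\theta'\|}{2\nu},\quad \nu^2=\frac W{8d}.\label{eq:lip}
\end{gather}
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\begin{theorem}\label{th:train}
\textit{Let Assumptions \ref{as1}--\ref{as3} hold under fast fading, and let $\varepsilon>0$. Run Algorithm~\ref{alg} with}
\[
W=\max\{C_0V_+,\ 128d\varepsilon^2,\ 128d\sigma^4/\varepsilon^2\}
\]
\textit{and $\eta=\sqrt{\Delta/(450LWK)}$. Then $\frac1K\sum_{k<K}\E\|\nabla f(w_k)\|\le\varepsilon$ whenever}
\begin{equation}\label{eq:train}
K\ge CL\Delta\Big(\frac{V_+}{\varepsilon^4}+\frac d{\varepsilon^2}+\frac{d\sigma^4}{\varepsilon^6}\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

The last two terms of \eqref{eq:train} arise because Lemma~\ref{le:gain} makes $F$ nearly linear only for small signals. Processing a short block of slots jointly removes this restriction. Let $\kappa=0$ for $\alpha>1$, $\kappa=2$ for $\alpha=1$, and $\kappa=14(1/\alpha-1)$ for $\alpha<1$.

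\begin{theorem}\label{th:block}
\textit{For every law \eqref{eq:model}, there are $K_0\le C\ell^7$ and a measurable map $T:(\R^d)^{K_0}\to\R^d$ such that}
\[
T(x+\xi_1,\dots,x+\xi_{K_0})=x+\tilde\xi\quad\text{for all }x\in\R^d,
\]
\textit{where $\tilde\xi=T(\xi_1,\dots,\xi_{K_0})$ satisfies}
\begin{equation}
\E\tilde\xi=0,\qquad \E\|\tilde\xi\|^2\le M_1:=C\ell^\kappa\rho^2r^{-a}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\begin{remark}\label{re:sgd}
\textit{Suppose Assumptions \ref{as1}--\ref{as3} hold and the fading is constant on blocks of $K_0$ slots. If the server keeps its model fixed within each block, then $T$ returns an unbiased gradient of variance at most $\sigma^2+M_1$. By \cite{gl}, stochastic gradient descent reaches $\E\|\nabla f\|\le\varepsilon$ within}
\[
CK_0L\Delta(\varepsilon^2+\sigma^2+M_1)/\varepsilon^4
\]
\textit{slots. If $f$ is $\mu$-strongly convex with minimizer $w^*$, then by \cite{stich} the expected optimality gap after $K\ge K_0$ slots is at most}
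\[
CL\|w_0-w^*\|^2e^{-c\mu K/(LK_0)}+\frac{CK_0(\sigma^2+M_1)}{\mu K}.
\]
\end{remark}

\begin{remark}
\textit{Exact stability is not needed in this section. The proofs use only that the $\zeta_j$ are independent and symmetric, with $\Prb\{|\zeta_j|>t\}\le C(\tau_j/t)^\alpha$.}
\end{remark}

\section{Optimality Results}

\subsection{The Minimax Error}
\begin{theorem}\label{th:risk}
\textit{Every law \eqref{eq:model} satisfies}
\begin{align}
K\risk_K&\ge c\rho^2d^{1-2/\alpha}&&(K\ge1),\label{eq:low}\\
K\risk_K&\le C\ell^{7+\kappa}\rho^2r^{-a}&&(K\ge K_0),\label{eq:up}\\
\limsup_{K\to\infty}K\risk_K&\le CV_+.\label{eq:asy}
\end{align}
\textit{Moreover, for all $d\ge1$, $m\ge d^2$ and $\rho>0$, some white law of strength $\rho$ with at most $m$ signatures satisfies}
\begin{equation}\label{eq:worst}
K\risk_K\ge c\rho^2\min\{1,\ln(em)/d\}^a\qquad(K\ge1).
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

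\begin{remark}
\textit{For $\alpha\ge1$, the bounds \eqref{eq:low} and \eqref{eq:up} agree up to a power of $\ell$ for every white law. The gain $d^{2/\alpha-1}$ therefore does not require independence, and polynomially many interferers leave it intact up to logarithms. For $\alpha<1$ this fails: independent entries give the order $\rho^2d^{1-2/\alpha}$, whereas $d^2$ sources can force $\rho^2\ln(ed)/d$. For $\alpha\ne1$, the bounds \eqref{eq:asy} and \eqref{eq:worst} agree up to a constant. At $\alpha=1$ they differ by $\ln^2(ed)$.}
\end{remark}

\begin{remark}
\textit{The lower bounds carry over to training. Without fading, give every client the loss $\frac\mu2\|w\|^2+\ip\theta w$. Then $g_k-\mu w_k=\theta+\xi_k$ whatever the server broadcasts, and the gap of an output $\hat w$ is $\|\mu\hat w+\theta\|^2/(2\mu)$. The minimax gap on this family is thus $\risk_K/(2\mu)$. For white laws with $\alpha\ge1$ and $\sigma=0$, the leading strongly convex term in Remark~\ref{re:sgd} is consequently optimal up to a power of $\ell$.}
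\end{remark}

\subsection{Comparison With Existing Rules}
An estimator is \emph{entrywise} in an orthonormal basis if each of its coordinates uses only the same coordinate of the receptions. Coordinate medians and averages of clipped coordinates are examples.

\begin{proposition}\label{pr}
\textit{(i) For every $d$ there is a white law with $m=O(d^2)$ under which every estimator that is entrywise in some fixed orthonormal basis has worst-case error at least $c\rho^2/K$.}

\textit{(ii) For every white law with $d\ge4$ and every $\lambda>0$, the GNC map $\psi(y)=\min\{1,\lambda/\|y\|\}y$ satisfies}
\[
\E\|\psi(\xi)\|^2\ge c\rho^2\,\|\E\nabla\psi(\xi)\|^2.
\]
\end{proposition}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

On the law in (i), entrywise estimation has error of order at least $\rho^2/K$, and the output power of GNC per unit squared gain is of order at least $\rho^2$. For $\alpha\ne1$, \eqref{eq:asy} and Lemma~\ref{le:gain} improve these two quantities by a factor of order $(d/\ln d)^a$. At $\alpha=1.5$, the default value in \cite{li}, this factor is $(d/\ln d)^{1/3}$. The proposition does not cover MAC itself, whose entries are coupled through their median.

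\section{Conclusion}
For white stable interference of known law with $\alpha\ge1$, dependence between entries costs only a polylogarithmic factor in the number of interferers, provided the receiver is matched to their signatures. For $\alpha<1$ the cost can be polynomial in the dimension. Several questions remain open. We have not treated unknown signatures, proved a lower bound matching the non-convex guarantees, or closed the logarithmic gap at $\alpha=1$. We also give no running-time bound for the calibration or for the map $T$.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{nazer} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{clavier} L. Clavier, T. Pedersen, I. Rodriguez, M. Lauridsen, and M. Egan, ``Experimental evidence for heavy tailed interference in the IoT,'' \emph{IEEE Commun. Lett.}, vol. 25, 2021.
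\bibitem{yang} H. H. Yang, Z. Chen, T. Q. S. Quek, and H. V. Poor, ``Revisiting analog over-the-air machine learning: The blessing and curse of interference,'' arXiv:2107.11733.
\bibitem{wang} C. Wang, Z. Chen, N. Pappas, H. H. Yang, T. Q. S. Quek, and H. V. Poor, ``Adaptive federated learning over the air,'' arXiv:2403.06528.
\bibitem{li} J. Li, Z. Chen, K. F. E. Chong, B. Das, T. Q. S. Quek, and H. H. Yang, ``Robust federated learning over the air: Combating heavy-tailed noise with median anchored clipping,'' arXiv:2409.15100.
\bibitem{pascanu} R. Pascanu, T. Mikolov, and Y. Bengio, ``On the difficulty of training recurrent neural networks,'' in \emph{ICML}, 2013.
\bibitem{zheng} C. Zheng, M. Egan, L. Clavier, G. W. Peters, and J.-M. Gorce, ``Copula-based interference models for IoT wireless networks,'' in \emph{IEEE ICC}, 2019.
\bibitem{egan} M. Egan and L. Clavier, ``Multivariate $\alpha$-stable models in OFDM-based IoT networks with interference from a Poisson spatial field of interferers,'' in \emph{DCCN}, 2020.
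\bibitem{puchkin} N. Puchkin, E. Gorbunov, N. Kutuzov, and A. Gasnikov, ``Breaking the heavy-tailed noise barrier in stochastic optimization problems,'' in \emph{AISTATS}, 2024.
\bibitem{he} C. He, ``Bias-variance trade-off for clipped stochastic first-order methods: From bounded variance to infinite mean,'' arXiv:2512.14686.
\bibitem{armacki} A. Armacki, D. Bajovi\'c, D. Jakoveti\'c, and S. Kar, ``Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization,'' arXiv:2507.09093.
\bibitem{novikov} G. Novikov, D. Steurer, and S. Tiegel, ``Robust mean estimation without moments for symmetric distributions,'' arXiv:2302.10844.
\bibitem{caire} G. Caire, T. Y. Al-Naffouri, and A. K. Narayanan, ``Impulse noise cancellation in OFDM: An application of compressed sensing,'' in \emph{IEEE ISIT}, 2008.
\bibitem{mahmood} A. Mahmood, M. Chitre, and M. A. Armand, ``Detecting OFDM signals in alpha-stable noise,'' \emph{IEEE Trans. Commun.}, vol. 62, 2014.
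\bibitem{foucart} S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity}, vol. 26, 2010.
\bibitem{st} G. Samorodnitsky and M. S. Taqqu, \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.
\bibitem{huber} P. J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{gl} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
\bibitem{stich} S. U. Stich, ``Unified optimal analysis of the (stochastic) gradient method,'' arXiv:1907.04232.
\bibitem{pitman} E. J. G. Pitman, ``The estimation of the location and scale parameters of a continuous population of any given form,'' \emph{Biometrika}, vol. 30, 1939.
\bibitem{ny} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
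\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol. 63, 1978.
\bibitem{gross} D. Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{abi} N. Alon, L. Babai, and A. Itai, ``A fast and simple randomized parallel algorithm for the maximal independent set problem,'' \emph{J. Algorithms}, vol. 7, 1986.
\end{thebibliography}

\section{Appendix}
Part A collects the common tools. Parts B--D analyze the receivers, and Parts E and F prove the optimality results.

\subsection{Prerequisites}
For a compact convex set $\mathcal S=-\mathcal S$, put
\[
\phi_{\mathcal S}(y)=\max_{u\in\mathcal S}\{\ip uy-\tfrac12\|u\|^2\}.
\]
This function is even and convex. It satisfies $0\le\phi_{\mathcal S}(y)\le\frac12\|y\|^2$, with equality on the right for $y\in\mathcal S$. Its gradient is the projection $\Pi_{\mathcal S}$. The projection is odd and 1-Lipschitz, and almost everywhere it has a symmetric Jacobian between $0$ and $I$.

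For $\mathcal S=\{\|u\|_B\le\lambda\}$ we write $\phi_\lambda$ and $\Pi_\lambda$. Let $\|\cdot\|_B^*$ be the dual norm, so that $\|s_j\|_B^*\le\beta_j$. Convex duality gives
\begin{equation}\label{eq:moreau}
\phi_\lambda(y)=\min_x\{\tfrac12\|y-x\|^2+\lambda\|x\|_B^*\},
\end{equation}
with the minimum at $x=y-\Pi_\lambda y$. From this and $\|\Pi_\lambda y\|^2\le\ip y{\Pi_\lambda y}$ we obtain
\begin{equation}\label{eq:rules}
\begin{gathered}
\phi_\lambda(y+y')\le2\phi_\lambda(y)+2\phi_\lambda(y'),\\
\phi_\lambda\le\lambda\phi_1\ \ (\lambda\ge1),\qquad \ip y{\Pi_\lambda y}\le2\phi_\lambda(y).
\end{gathered}
\end{equation}

For $R>0$ let $\xi^R=\sum_j\zeta_j\mathbf 1\{|\zeta_j|\le R\}s_j$. The stable tail bound $\Prb\{|\zeta_j|>t\}\le Cp_j(\rho/t)^\alpha$, together with independence and symmetry, gives
\begin{equation}\label{eq:trunc}
\Prb\{\xi\ne\xi^R\}\le C(\rho/R)^\alpha,\quad \E\|\xi^R\|^2\le C\rho^\alpha R^{2-\alpha}.
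\end{equation}
Markov's inequality then yields $\Prb\{\|\xi\|>t\}\le C(\rho/t)^\alpha$.

\begin{lemma}\label{le:energy}
\textit{If $z\ge\lambda\sqrt{\tr B/r}$, then}
\[
\E\phi_\lambda(\xi^R)\le C\begin{cases}
\rho^\alpha z^{2-\alpha},&\alpha>1,\\
\rho z\ln(e+R/z),&\alpha=1,\\
\rho^\alpha R^{1-\alpha}z,&\alpha<1.
\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
We have $\sum_jp_j\beta_j^2\le\tr B/r$, so $\lambda\sum_jp_j\beta_j\le z$. For $\alpha<1$, take $x=\xi^R$ in \eqref{eq:moreau} and use $\E|\zeta_j|\mathbf 1\{|\zeta_j|\le R\}\le Cp_j\rho^\alpha R^{1-\alpha}$.

For $\alpha\ge1$, let $x$ collect the terms with $z<|\zeta_j|\le R$. By \eqref{eq:trunc}, the quadratic part has mean at most $C\rho^\alpha z^{2-\alpha}$. The linear part has mean at most $Cz\rho^\alpha\big(z^{1-\alpha}+\int_z^{\max\{z,R\}}t^{-\alpha}dt\big)$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{le:gain}}
Let $\mathcal Q=\{Q\succeq0:\tr Q=1\}$. For $Q\in\mathcal Q$ set
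\[
B=W\Big(\frac78Q+\frac1{8d}I\Big),\qquad H(Q)=\E\nabla\Pi(\xi+\gamma),
\]
where $\Pi$ and $\phi$ refer to $\mathcal P_B$. We first show that $\tr(QH(Q))\ge1/4$ for every $Q$.

\textit{Step 1: The dither has large energy.} The Gaussian tail bound and Markov's inequality give
\[
\Prb\{\gamma\notin\mathcal P_B\}\le2me^{-8\ell}+\tfrac1{900}\le\tfrac1{300}.
\]
Since $\E\|\gamma\|^4\le3W^2$, Cauchy--Schwarz yields
\[
\E\phi(\gamma)\ge\tfrac12\E\|\gamma\|^2\mathbf 1\{\gamma\in\mathcal P_B\}\ge0.45W.
\]

\textit{Step 2: The interference has small energy.} Choose $R=C\rho$ so that $\Prb\{\xi\ne\xi^R\}\le0.05$. If $\ell\ge r$, then \eqref{eq:trunc} gives $\E\phi(\xi^R)\le C\rho^2\le CW/C_0$. If $\ell<r$, use $\phi\le\phi_{4\sqrt\ell}$ and Lemma~\ref{le:energy} with $z=4\sqrt{\ell W/r}\ge\rho/r$. In each of its three cases, $W\ge C_0V_+$ with $C_0\ge1$ gives $\E\phi(\xi^R)\le CC_0^{-1/2}W$. For large $C_0$ we therefore have
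\[
\Prb\{\phi(\xi)\le0.05W\}\ge0.9.
\]

\textit{Step 3: Average gain.} Fix $x$. Gaussian integration by parts and convexity give
\begin{align*}
\tr\big(B\,\E\nabla\Pi(x+\gamma)\big)&=\E\ip\gamma{\nabla\phi(x+\gamma)}\\
&\ge\E\phi(x+\gamma)-\phi(x)\\
&\ge\E\phi(\gamma)-\phi(x).
\end{align*}
The last line uses $\E\phi(\gamma+x)=\E\phi(\gamma-x)$ and convexity. The left side is always nonnegative. Averaging over $x=\xi$ gives $\tr(BH(Q))\ge0.36W$. As $\tr H(Q)\le d$,
\[
\tr(QH(Q))\ge\tfrac87(0.36-0.125)>\tfrac14.
\]

\textit{Step 4: Gain in every direction.} We have $H(Q)=B^{-1}\E[\gamma\,\Pi(\xi+\gamma)^\top]$. The projection is bounded and varies continuously with $B$, so $H$ is continuous. By Brouwer's theorem, some $Q\in\mathcal Q$ equals the Frobenius projection of $Q-H(Q)$ onto $\mathcal Q$. For this $Q$,
\[
\tr(Q'H(Q))\ge\tr(QH(Q))\quad\text{for all }Q'\in\mathcal Q.
\]
Taking $Q'$ of rank one shows that $\nabla F(0)=H(Q)\succeq I/4$.

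Symmetry gives $F(0)=0$, and $\nabla F(\theta)=\E\nabla\Pi(\theta+\xi+\gamma)$ lies between $0$ and $I$. Since $B\succeq\nu^2I$, the laws of $\theta+\gamma$ and $\theta'+\gamma$ are within total variation distance $\|\theta-\theta'\|/(2\nu)$. This proves \eqref{eq:lip}.

\subsection{Proof of Theorem \ref{th:train}}
The choice of $W$ ensures $\nu\ge4\varepsilon$ and $\nu\ge4\sigma^2/\varepsilon$. By Lemma~\ref{le:gain}, $\nabla F\succeq I/8$ on the ball of radius $\varepsilon$, and $\nabla F\succeq0$ everywhere. Integrating along the segment from $0$ to $\theta$ gives
\[
\ip\theta{F(\theta)}\ge\tfrac18\|\theta\|\min\{\|\theta\|,\varepsilon\}\ge\frac{\varepsilon\|\theta\|}8-\frac{\varepsilon^2}{32}.
\]
Condition on $w_k$ and take $\theta=\nabla f(w_k)=\E x_k$. Taylor's formula and \eqref{eq:lip} give
\[
\|\E\check g_k-F(\theta)\|=\|\E F(x_k)-F(\theta)\|\le\frac{\sigma^2}{4\nu}\le\frac\varepsilon{16}.
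\]
Also $\|\check g_k\|^2\le900W$. Smoothness therefore implies
\begin{align*}
\E f(w_{k+1})\le{}&\E f(w_k)-\frac{\eta\varepsilon}{16}\E\|\nabla f(w_k)\|\\
&+\frac{\eta\varepsilon^2}{32}+450L\eta^2W.
\end{align*}
Summing over $k$ and inserting $\eta$, we obtain
\[
\frac1K\sum_{k<K}\E\|\nabla f(w_k)\|\le\frac\varepsilon2+\frac{32}\varepsilon\sqrt{\frac{450L\Delta W}K},
\]
which is at most $\varepsilon$ under \eqref{eq:train}.

\subsection{Proof of Theorem \ref{th:block}}
Rescale so that $\rho=1$. In this part we replace $\ell$ by $\max\{\ell,\ell_0\}$, which changes only the constants in the theorem. The number $\ell_0=\ell_0(\alpha)$ is chosen at the end, and the constants below do not depend on it.

Put $R=\ell^{7/\alpha}$ and $D=mR$. Let $Z,Z_1,Z_2,\dots$ be independent copies of $\xi^R$, so that $\|Z\|\le D\le e^{C\ell}$. Let $M_0=C_1\ell^\kappa r^{-a}$ with $C_1\ge1$. Every $M\ge M_0$ satisfies $M\ge1/r\ge e^{-\ell}$. Lemma~\ref{le:energy} with $z=\sqrt{3M/r}$ and the definition of $\kappa$ give
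\begin{equation}\label{eq:small}
\E\phi_1(Z)\le CC_1^{-1/2}M\quad\text{whenever }\tr B\le3M.
\end{equation}

The core of the proof is that a few observations halve any error above $M_0$.

\begin{lemma}\label{le:halve}
\textit{For a suitable $C_1=C_1(\alpha)$ there is $q\le C\ell^5$ such that the following holds. Let $M\ge M_0$. Let $\theta$ be a random vector independent of the $Z_k$, with $\|\theta\|\le2D$ and $\E\|\theta\|^2\le M$. If $y=(\theta+Z_k)_{k\le q}$, then}
\[
\E\|\theta-\E[\theta\mid y]\|^2\le M/2.
\]
\end{lemma}
\begin{IEEEproof}
Let $\theta'$ be a conditionally independent copy of $\theta$ given $y$, and let $v=\theta-\theta'$. The pair $(\theta',y)$ has the law of $(\theta,y)$. Hence $v=(y_1-\theta')-(y_1-\theta)$ is a difference of two vectors distributed as $Z$, and $\|v\|\le2D$. Moreover,
\[
\E\|v\|^2=2\E\|\theta-\E[\theta\mid y]\|^2\le2M.
\]
We must improve this to $\E\|v\|^2\le M$.

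\textit{Step 1: Layers of $v$.} Let $\mathcal B=\{B\succeq(M/d)I:\tr B\le3M\}$. Let $i_*\le C\ell$ be the least integer with $2^{i_*}\ge2D\sqrt{de^\ell}$. For $B\in\mathcal B$ we have $\|v\|_B\le2^{i_*}$, and so
\[
v=\Pi_1v+\sum_{i=1}^{i_*}u_i,\qquad u_i=\Pi_{2^i}v-\Pi_{2^{i-1}}v.
\]
These layers satisfy
\begin{equation}\label{eq:layers}
\begin{gathered}
\|u_i\|_B\le2^{i+1},\qquad \sum_i\|u_i\|^2\le\|v\|^2,\\
\sum_i2^i\|u_i\|_B^*\le3\|v\|^2.
\end{gathered}
\end{equation}
The first bound is immediate. For the others, put $v_i=v-\Pi_{2^i}v$, so that $u_i=v_{i-1}-v_i$. The sets are nested, so $\|u_i\|^2\le\|v_{i-1}\|^2-\|v_i\|^2$, which gives the second bound. Using $v_i$ in \eqref{eq:moreau} at level $2^{i-1}$ gives
\[
2^{i-1}\|v_i\|_B^*\le\phi_{2^i}(v)-\phi_{2^{i-1}}(v).
\]
Thus $\sum_{i=0}^{i_*}2^i\|v_i\|_B^*\le\|v\|^2$, which gives the third.

The map $B\mapsto(M/d)I+\sum_i\E u_iu_i^\top$ is continuous, and by \eqref{eq:layers} it sends $\mathcal B$ into itself. From now on $B$ is a fixed point, which exists by Brouwer's theorem. Then
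\begin{equation}\label{eq:var}
\E\ip{s_j}{u_i}^2\le\beta_j^2\quad\text{for all }i,j.
\end{equation}
Write $\Phi=\E\phi_1(Z)$. By \eqref{eq:rules},
\begin{equation}\label{eq:bottom}
\E\ip{\Pi_1v}v\le2\E\phi_1(v)\le8\Phi.
\end{equation}

\textit{Step 2: A nearly unbiased clipping rule for each layer.} Let $A\ge1$ be a constant to be chosen, and put $\omega=20Ai_*\ell$. Fix $i$, and set $\lambda=2^i\omega$ and $t=\lceil4^i\ell\rceil$. Take independent copies $(\theta^{(h)},u^{(h)})_{h\le t}$ of $(\theta,u_i)$ and independent uniform signs $\delta_h$, all independent of $Z$. Define
\begin{gather*}
S=\sum_{h\le t}\delta_h\theta^{(h)},\qquad U=\sum_{h\le t}\delta_hu^{(h)},\\
\Psi_i(x)=\E\,\Pi_\lambda\Big(x+\sum_{h<t}\delta_h\theta^{(h)}\Big),\quad F_i(x)=\E\Psi_i(x+Z).
\end{gather*}
The deterministic maps $\Psi_i$ and $F_i$ are odd. Given $B$, they depend only on the law of $\theta$ and not on its coupling with $u_i$. Exchangeability and oddness give
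\begin{align*}
\E\ip U{\Pi_\lambda(Z+S)}&=t\,\E\ip{u_i}{F_i(\theta)},\\
\E\ip U{Z+S}&=t\,\E\ip{u_i}\theta.
\end{align*}
With $X=Z+S-\Pi_\lambda(Z+S)$, it follows that
\[
|\E\ip{u_i}{\theta-F_i(\theta)}|\le t^{-1}\,\E\big[\|U\|_B\|X\|_B^*\big].
\]
By \eqref{eq:moreau} and \eqref{eq:rules},
\[
\|X\|_B^*\le\phi_\lambda(Z+S)/\lambda\le2\phi_1(Z)+\|S\|^2/\lambda,
\]
and $\E\|S\|^2\le tM$.

By \eqref{eq:layers} and \eqref{eq:var}, $\ip{s_j}U/\beta_j$ is a sum of $t$ independent centered terms, each of variance at most 1 and size at most $2^{i+1}$. Bernstein's inequality gives
\[
\Prb\{\|U\|_B>A2^i\ell\}\le2me^{-A\ell/6}.
\]
On this exceptional event we use the deterministic bound
\[
t^{-1}\|U\|_B\|X\|_B^*\le2^{i+1}(1+4t^2)D^2\le e^{C\ell}M,
\]
whose constant does not depend on $A$. Altogether,
\begin{equation}\label{eq:bias}
|\E\ip{u_i}{\theta-F_i(\theta)}|\le\frac{2A\Phi}{2^i}+\frac M{20i_*}+e^{C\ell-A\ell/6}M.
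\end{equation}
Repeating the argument with copies of $(\theta',u_i)$ produces the same map $F_i$, because $\theta'$ has the law of $\theta$. So \eqref{eq:bias} also holds with $\theta'$ in place of $\theta$.

\textit{Step 3: The data determine $F_i(\theta)$.} Take $q=\lceil28800A\omega^2\ell\rceil$ and $\bar\Psi_i=q^{-1}\sum_k\Psi_i(y_k)$. Given $\theta$, the summands are independent with mean $F_i(\theta)$, and $\|\Psi_i\|_B\le2^i\omega$. Hoeffding's inequality gives
\[
\Prb\{\|\bar\Psi_i-F_i(\theta)\|_B>2^i/120\}\le2me^{-A\ell}.
\]
The same holds for $\theta'$. Outside an event of probability at most $4mi_*e^{-A\ell}$, we thus have $\|F_i(\theta)-F_i(\theta')\|_B\le2^i/60$ for all $i$. This norm never exceeds $2^{i+1}\omega$. The last bound in \eqref{eq:layers} now gives
\begin{equation}\label{eq:noise}
\sum_i\E\ip{u_i}{F_i(\theta)-F_i(\theta')}\le\frac M{10}+Ae^{C\ell-A\ell}M.
\end{equation}

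\textit{Step 4: Summation.} In the identity $\|v\|^2=\ip{\Pi_1v}v+\sum_i\ip{u_i}v$, expand the $i$-th term using
\[
v=(\theta-F_i(\theta))-(\theta'-F_i(\theta'))+(F_i(\theta)-F_i(\theta')).
\]
Then \eqref{eq:bottom}, \eqref{eq:bias} and \eqref{eq:noise} yield
\[
\E\|v\|^2\le(8+4A)\Phi+\frac M5+Ae^{C\ell-A\ell/6}M.
\]
Choose $A=A(\alpha)$ so that the last term is at most $M/5$. Then use \eqref{eq:small} to choose $C_1$ so that the first term is at most $M/2$. This gives $\E\|v\|^2\le M$, with $q\le C\ell^5$.
\end{IEEEproof}

\textit{Iteration.} The error of Pitman's estimator \cite{pitman} for the truncated noise is
\[
e_K=Z_1-\E[Z_1\mid Z_2-Z_1,\dots,Z_K-Z_1].
\]
It satisfies $\|e_K\|\le2D$. Suppose $M=\E\|e_K\|^2\ge M_0$, and apply Lemma~\ref{le:halve} to $\theta=-e_K$ with the noises $Z_{K+1},\dots,Z_{K+q}$. The observations $Z_k-e_K$ and the vector $Z_1-e_K$ are functions of the differences $Z_k-Z_1$, $k\le K+q$. Since conditional expectation minimizes the mean-square error, $\E\|e_{K+q}\|^2\le M/2$. After at most $C\ell$ halvings we reach $K_1\le C\ell^6$ with $\E\|e_{K_1}\|^2\le M_0$.

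By symmetry, the conditional expectation in $e_{K_1}$ has a Borel version $\Xi$ that is everywhere odd and bounded by $D$. Define
\[
T_0(y)=y_1-\Xi(y_2-y_1,\dots,y_{K_1}-y_1).
\]
This map is odd and commutes with translations.

\textit{Removing the truncation.} Let $\pi(t)=\Prb\{\|T_0(\xi_1,\dots,\xi_{K_1})\|>t\}$. By \eqref{eq:trunc}, truncation changes one of these $K_1$ vectors with probability at most $CK_1\ell^{-7}\le C/\ell$. Fix $\ell_0$ so that this is at most $0.01$. Markov's inequality then gives $\pi(t_0)\le0.02$ for $t_0=10\sqrt{M_0}$. Since $\|T_0\|\le\|\xi_1\|+D$, we also have $4\pi(t)\le(t_1/t)^\alpha$ for $t\ge t_1:=CD$.

We finish with the selection rule of \cite{ny}. Apply $T_0$ to $b$ disjoint groups of $K_1$ slots, with $b$ odd. For each of the $b$ outputs, find the smallest closed ball centered there that contains more than half of the outputs. Let $T$ be the output with the smallest such ball, breaking ties by index. Then $T$ is odd and commutes with translations.

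If more than half of the outputs have norm at most $t$, the selected ball has radius at most $2t$ and contains one of them. Hence $\Prb\{\|\tilde\xi\|>3t\}\le(4\pi(t))^{b/2}$. For $t\ge t_0$ and $b\ge16/\alpha$, this is at most $0.08^{b/4}\min\{1,(t_1/t)^4\}$. Integration gives
\[
\E\|\tilde\xi\|^2\le9t_0^2+18\cdot0.08^{b/4}t_1^2\le CM_0
\]
for a suitable $b\le C\ell$. Oddness gives $\E\tilde\xi=0$, and $K_0=bK_1\le C\ell^7$.

\subsection{Proof of Theorem \ref{th:risk}}
\textit{Upper bounds.} Averaging $T$ over $\lfloor K/K_0\rfloor$ blocks proves \eqref{eq:up}.

For \eqref{eq:asy}, apply this estimator to the first $\lfloor K/2\rfloor$ receptions $y_k$ and call the result $\tilde\theta$. The error $e=\theta-\tilde\theta$ is an average of i.i.d.\ centered square-integrable vectors, and its law does not depend on $\theta$. Thus $e\to0$ in probability, and $K\|e\|^2$ is uniformly integrable. Take $B$ from Lemma~\ref{le:gain} with $W=C_0V_+$, let $H=\nabla F(0)$, and put
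\[
\hat\theta=\tilde\theta+\frac{H^{-1}}{\lceil K/2\rceil}\sum_{k>\lfloor K/2\rfloor}\Pi_{\mathcal P_B}(y_k-\tilde\theta+\gamma_k).
\]
Given $e$, the variance is at most $CW/K$. The bias $H^{-1}(F(e)-He)$ has norm at most $4\|e\|\min\{1,\|e\|/(4\nu)\}$, so its mean square is $o(1/K)$. This proves \eqref{eq:asy}.

\textit{Two tools for the lower bounds.} The first is Assouad's method \cite{tsybakov}. Suppose the estimator receives, along with each observation, side information $\Omega$ about the noise in it. Suppose that, for orthonormal vectors $e_i$ and all $t$, the Hellinger affinity $\int\sqrt{dP\,dP'}$ between the laws of $(\Omega,\xi)$ and $(\Omega,\xi+te_i)$ is at least $1-J_it^2/8$. Then
\begin{equation}\label{eq:assouad}
K\risk_K\ge\frac18\sum_iJ_i^{-1}.
\end{equation}
Indeed, take $\theta=\sum_i\pm(KJ_i)^{-1/2}e_i$ with uniform signs. For two neighboring sign patterns, the $K$-sample affinity is at least $1/2$. So $\int\min\{dP,dP'\}\ge1/8$, and coordinate $i$ contributes at least $1/(8KJ_i)$ to the average error.

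The second is the LePage series \cite{st}. Let $\Gamma_k$ be the points of a Poisson process of rate $\lambda$ on $(0,\infty)$, and let $Y_k$ be i.i.d.\ symmetric square-integrable marks. Then $\sum_k\Gamma_k^{-1/\alpha}Y_k$ converges almost surely and has characteristic function $\exp(-c\lambda\E|\ip t{Y_1}|^\alpha)$.

\textit{Proof of \eqref{eq:low}.} We use Lewis's position \cite{lewis}. Minimize $\sum_j\tau_j^\alpha\|\Lambda s_j\|^\alpha$ over matrices with $\det\Lambda=1$. A minimizer exists because the signatures span $\R^d$, and by polar decomposition we may take $\Lambda\succ0$. After rescaling $\Lambda$, the first-order condition reads
\[
\sum_jc_ju_ju_j^\top=I,\quad c_j=\tau_j^\alpha\|\Lambda s_j\|^\alpha,\quad u_j=\frac{\Lambda s_j}{\|\Lambda s_j\|}.
\]
Since $\sum_jc_j=d$, H\"older's inequality gives
\begin{equation}\label{eq:lewis}
\rho^\alpha=\sum_jc_j\|\Lambda^{-1}u_j\|^\alpha\le d^{1-\alpha/2}(\tr\Lambda^{-2})^{\alpha/2}.
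\end{equation}

Up to a constant factor, $\Lambda\xi$ is a LePage series of rate $d$ whose marks are standard Gaussian multiples of $u_{j_k}$, where $\Prb\{j_k=j\}=c_j/d$. Reveal $\Omega=(\Gamma_k,j_k)_k$. Given $\Omega$, the vector $\Lambda\xi$ is Gaussian with covariance
\[
\Sigma=c\sum_k\Gamma_k^{-2/\alpha}u_{j_k}u_{j_k}^\top\succ0.
\]
We bound $\E\Sigma^{-1}$ by the golfing scheme of Gross \cite{gross}. The matrices
\[
N_h=\frac12\sum_{2h-2<\Gamma_k\le2h}u_{j_k}u_{j_k}^\top,\qquad h\ge1,
\]
are independent. They satisfy $\E N_h=I$ and $\E\|(I-N_h)v\|^2=\|v\|^2/2$ for every fixed $v$. Put $v_0=v$ and $v_h=(I-N_h)v_{h-1}$. Then $\E\|v_h\|^2=2^{-h}\|v\|^2$, so $v=\sum_hN_hv_{h-1}$ almost surely. As $\Sigma\succeq c\sum_hh^{-2/\alpha}N_h$, Cauchy--Schwarz gives, for every $x$,
\[
\ip xv^2\le C\,x^\top\Sigma x\sum_hh^{2/\alpha}v_{h-1}^\top N_hv_{h-1}.
\]
Taking $x=\Sigma^{-1}v$ and then expectations,
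\[
\E\,v^\top\Sigma^{-1}v\le C\sum_hh^{2/\alpha}2^{1-h}\|v\|^2\le C\|v\|^2.
\]
Let $e_i$ be an orthonormal eigenbasis of $\Lambda$. The affinity for the shift $te_i$ is $\E\exp(-t^2v^\top\Sigma^{-1}v/8)$ with $v=\Lambda e_i$. We may therefore take $J_i=C\|\Lambda e_i\|^2$. Now \eqref{eq:assouad} and \eqref{eq:lewis} give \eqref{eq:low}.

\textit{Proof of \eqref{eq:worst}.} We first show that a series with random signs remains smooth even when its amplitudes are revealed.

\begin{lemma}\label{le:signs}
\textit{Let $\Gamma=(\Gamma_k)$ have rate 1, and let $\delta_k$ be independent uniform signs. Given $\Gamma$, the sum $\sum_{\Gamma_k>1}\delta_k\Gamma_k^{-1/\alpha}$ almost surely has a density $p$, and}
\[
\E\int\sqrt{p(x)p(x+t)}\,dx\ge1-Ct^2.
\]
\end{lemma}
\begin{IEEEproof}
Write $z_k=\Gamma_k^{-1/\alpha}$, and let all sums and products run over $\Gamma_k>1$. The conditional characteristic function is $\chi(t)=\prod_k\cos(tz_k)$. Put $X=\sum_kz_k^2$ and $S(t)=\sum_k\sin^2(tz_k)$. From $\cos^2\le e^{-\sin^2}$ and Cauchy--Schwarz,
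\[
\chi^2\le e^{-S},\qquad (\chi')^2\le XSe^{1-S}\le2Xe^{-S/2}.
\]
Since $\alpha<2$, we have $\E X^2<\infty$. The Poisson exponential formula and scaling give
\[
\E e^{-S(t)}=\exp\Big(-\!\int_1^\infty\!\!\big(1-e^{-\sin^2(tx^{-1/\alpha})}\big)dx\Big)\le e^{1-c|t|^\alpha}.
\]
Hence $\E\int|t|^j(\chi^2+(\chi')^2)\,dt<\infty$ for every $j\ge0$, and $p$ exists and is smooth. The Fourier bound $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$ gives $\E(\|p''\|_1+\|p'''\|_1)\le C$.

We now use the standard proof of Glaeser's inequality. Let $\bar p(x)=\sup_{|y-x|\le1}|p''(y)|$, so that $\int\bar p\le\|p''\|_1+2\|p'''\|_1$. Since $p\ge0$, Taylor's formula gives $|p'|\le p/h+h\bar p/2$ for $0<h\le1$. Where $p>0$, choose $h^2=p/(p+\bar p)$ to get $(p')^2/p\le\frac94(p+\bar p)$. Thus $\sqrt p$ is locally Lipschitz and $\E\|(\sqrt p)'\|_2^2\le C$. The claim follows from
\[
\|\sqrt{p(\cdot+t)}-\sqrt p\|_2^2\le t^2\|(\sqrt p)'\|_2^2.
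\]
\end{IEEEproof}

\textit{Case $\alpha\ge1$.} Let $q=\min\{d,1+\lfloor\log_2(m/d)\rfloor\}$. As $m\ge d^2$, we have $q\ge c\min\{d,\ln(em)\}$. Form $\lfloor d/q\rfloor$ disjoint blocks of $q$ coordinates, which cover at least $d/2$ coordinates. On each block use the signatures $\{\pm q^{-1/2}\}^q$, taken up to an overall sign, with equal weights of total $q/d$. Give each remaining coordinate vector the weight $1/d$. This law is white and has at most $d2^{q-1}\le m$ signatures.

The noise on a block is
\[
c\rho(q/d)^{1/\alpha}q^{-1/2}\sum_k\Gamma_k^{-1/\alpha}Y_k,
\]
where $\Gamma$ has rate 1 and $Y_k$ is uniform on $\{\pm1\}^q$. For each block, reveal $\Gamma$ and the marks with $\Gamma_k\le1$. The coordinates are then conditionally independent. Lemma~\ref{le:signs} allows $J_i^{-1}=c\rho^2(q/d)^{2/\alpha}/q$ for each coordinate in a block. By \eqref{eq:assouad}, $K\risk_K\ge c\rho^2(q/d)^{2/\alpha-1}$.

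\textit{Case $\alpha<1$.} For $d=1$, use \eqref{eq:low}. For $d\ge2$, let $q=\min\{d-1,\lfloor\log_2(m/d)\rfloor\}$, which is again at least $c\min\{d,\ln(em)\}$. Use, with equal weights, the signatures
\[
d^{-1/2}\big(\delta,\sqrt{d-q}\,e_j\big),\qquad\delta\in\{\pm1\}^q,\quad j\le d-q,
\]
where $e_j$ are the coordinate vectors of $\R^{d-q}$. There are at most $m$ of them, and the law is white.

In its LePage series, the first $q$ entries of a mark are independent uniform signs times $d^{-1/2}$, and they are independent of the other entries. Reveal the same side information as before. Each of the first $q$ coordinates of $\xi$ is then conditionally independent of all the other coordinates, and Lemma~\ref{le:signs} allows $J_i^{-1}=c\rho^2/d$ for it. By \eqref{eq:assouad}, $K\risk_K\ge c\rho^2q/d$. This proves \eqref{eq:worst}.

\subsection{Proof of Proposition \ref{pr}}
(i) There is a list of $O(d^2)$ vectors in $\{\pm1\}^d$ whose uniform distribution has four-wise independent uniform entries \cite{abi}. Divide them by $\sqrt d$ and give them equal weights. The law is white.

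For a unit vector $u$ and a random signature $s$, the variable $X=\sqrt d\ip us$ has $\E X^2=1$ and $\E X^4\le3$. The Paley--Zygmund inequality gives $\E|X|^\alpha\ge c$. So $\ip u\xi$ is stable with scale at least $c\rho/\sqrt d$. By \eqref{eq:low} in dimension one, each coordinate of an entrywise estimator has worst-case error at least $c\rho^2/(dK)$. This error depends only on the same coordinate of $\theta$, so the $d$ worst cases add.

(ii) Put $\vartheta=\min\{1,\lambda/\|\xi\|\}$. Then $0\preceq\nabla\psi(\xi)\preceq\vartheta I$, and Cauchy--Schwarz gives
\[
\|\E\nabla\psi(\xi)\|^2\le(\E\vartheta)^2\le\E\|\psi(\xi)\|^2\,\E\|\xi\|^{-2}.
\]
It remains to show that $\E\|\xi\|^{-2}\le C/\rho^2$. Represent $\xi$ by a rate-one LePage series with Gaussian multiples of $s_{j_k}$ as marks, where $\Prb\{j_k=j\}=p_j$. Given $(\Gamma_k,j_k)_k$, it is Gaussian with covariance $c\rho^2\sum_k\Gamma_k^{-2/\alpha}s_{j_k}s_{j_k}^\top$.

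By whiteness and $d\ge4$, the squared projection of a random signature onto a fixed subspace of dimension at most two has mean at most $1/2$. So the signature is at distance at least $1/2$ from that subspace with probability at least $1/3$. Select $s_{j_1}$, and then twice select the next signature at distance at least $1/2$ from the span of those already selected. The last selected index $k_*$ has exponential tails and is independent of $\Gamma$.

The three selected unit vectors have Gram determinant at least $1/16$. Hence the covariance has three eigenvalues of size at least $c\rho^2\Gamma_{k_*}^{-2/\alpha}$. The reciprocal of a chi-squared variable with three degrees of freedom has mean 1, so
\[
\E\|\xi\|^{-2}\le C\rho^{-2}\,\E\Gamma_{k_*}^{2/\alpha}\le C\rho^{-2}.
\]

\end{document}
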